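# Sincere Policy Teaching for Agents of Unknown Patience

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In policy teaching, an interested party searches for a limited incentive under which an agent in a Markov Decision Process prefers a target policy. A forward-looking agent can mislead this search, and then follow the target only for fear of losing its payments. We ask whether such an agent can be taught *sincerely*, so that the final incentive makes the target a true best response, and whether fast convergence survives. We give a single teaching strategy that does this for every discount factor. Its number of rounds is polylogarithmic in the inverse slack, polynomial in the number of states, and independent of the agent's patience. It rests on a general reduction that makes a strategic agent answer adaptive queries almost myopically. The bound is nearly linear in the inverse of the agent's rent, and we prove that a polynomial dependence is necessary. We also show that sincere teaching is possible without threats, but then needs polynomially many rounds in the inverse slack.

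**Categories and Subject Descriptors:** F.2 [Theory of Computation]; J.4 [Computer Applications]: Economics

**General Terms:** Algorithms, Economics, Theory

## 1. INTRODUCTION

A firm that pays for good behavior may care why it gets that behavior. A publisher may adopt a layout because an ad network's revenue shares make it the most profitable one. Or the publisher may prefer another layout, and hold back only to avoid being cut off. The two cases look the same to the network, but the second publisher will defect once the relationship nears its end.

Zhang, Parkes, and Chen [15] draw this distinction in their study of policy teaching. For a myopic agent with unknown rewards, they induce a target policy in $O(n\log(1/\epsilon))$ rounds, where $n$ is the number of states, $\epsilon$ is the slack with which the target can be induced, and other parameters are fixed. For a strategic agent, they reject trigger strategies, in part because these need not make the target myopically optimal. Their Theorem 8 shows instead that a sufficiently patient agent eventually performs the target under their elicitation method. It does not say that the agent then *prefers* the target, and we show by example that it need not.

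We call compliance *sincere* when the target is a myopic best response to the incentive on offer, and ask how quickly it can be obtained from an agent of unknown patience. Let $G$ bound the range of the agent's payoff in one round. Let $\rho$ bound from below its *rent*, the amount by which paid compliance beats its best unpaid option. For agents that can be taught at a known level of total pay, we prove the following.

- One teacher obtains sincere compliance within $n^4(G/\rho)$ rounds, times a factor polylogarithmic in $1/\epsilon$ and the other parameters, for every discount factor $\beta\in[0,1)$ (Theorem 4). If every state can be the start state, $\rho$ can be taken independent of $\epsilon$.
- Every teacher needs $\Omega(\rho^{-1/2})$ rounds on some instance with six states (Theorem 5).
- A teacher that never reduces the pay can obtain sincere compliance in all but $O(n/\epsilon^2)$ rounds, and any such teacher needs $\Omega(1/\epsilon)$ rounds (Theorems 6 and 5).

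The main difficulty is that an agent can profit from the search itself, by answering one query falsely to make later queries lucrative. Repeating each query until it outweighs all later ones takes exponential time. We instead *cancel* almost all of the payoff from later queries, by asking the agent to perform offsetting policies. The offsets follow the coefficients of a polynomial that is nonnegative on $[0,1]$ and extremely small near 1, so one schedule serves every discount factor.

### 1.1 Related work

The closest work is by Haghtalab et al. [10], who reduce learning from a non-myopic agent to learning from approximate best responses. They obtain $\eta$-best responses by delaying the use of each observation for about $T_\beta\log(T_\beta/\eta)$ rounds, where $T_\beta=1/(1-\beta)$. Their bounds grow with $T_\beta$, including those for unknown $\beta$. Wu et al. [13] use delays in principal-agent problems. In repeated pricing, Amin et al. [1] show that regret must grow with the buyer's horizon. Their obstacle is that what the seller learns changes the buyer's long-run payoff, which need not happen in policy teaching. We use delays for impatient agents, and cancellation to remove all dependence on $T_\beta$.

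Cancellation is related to the quota mechanisms of Jackson and Sonnenschein [11] and Frankel [7], in which taking an action now uses up the right to take it later. Frankel's discounted quotas are tuned to a known discount factor. Cavounidis et al. [5] show that exact indifference for a range of discount factors forces indifference in the stage game. Our cancellation is only approximate, but its error is exponentially small and has a known sign. Polynomials and power series with bounded coefficients that are tiny near 1 were studied by Borwein et al. [4], and by Güntürk [9] in connection with fair duels. The polynomial we use is of this classical kind.

Our search combines centroid cuts [2, 8, 15] with a standard determinant argument (e.g., [6]). Our threat-free teacher is a perceptron [12]. Zhang et al. [14] use the same kind of gradient update on payments against no-regret learners.

### 1.2 Outline

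Section 2 defines sincere teaching and shows how bisection fails to achieve it. Section 3 treats nearly myopic agents, and Section 4 reduces the strategic case to that one. Section 5 proves the lower bounds. Section 6 considers teaching without threats.

## 2. SINCERE POLICY TEACHING

We use the model of [15]. The agent faces an MDP with a set $S$ of $n$ states, finitely many actions in each state, a start distribution, and discount factor $\gamma$. The interested party, or *teacher*, knows all of these. It does not know the reward $R\in[-R_{max},R_{max}]^S$.

For a deterministic stationary policy $\pi$, let $\mu_\pi(s)$ be the expected discounted number of visits to $s$, so that $\|\mu_\pi\|_1=1/(1-\gamma)$. Let $\pi_T$ be the target policy and $\mu_T=\mu_{\pi_T}$. We identify with $\pi_T$ every policy that agrees with it on the states it visits. Under an incentive $\Delta\in\mathbb R^S$, the agent's payoff is

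$$u(\Delta,\pi)=(R+\Delta)\cdot\mu_\pi,\qquad u^*(\Delta)=\max_\pi u(\Delta,\pi).$$

A policy is an *$\eta$-best response* if its payoff is at least $u^*(\Delta)-\eta$. An incentive is *admissible* if $\Delta\in[0,\Delta_{max}]^S$ and its *pay* $\Delta\cdot\mu_T$ is at most $D_{max}$. Payoffs under admissible incentives lie in an interval of length

$$G=\frac{2R_{max}+\Delta_{max}}{1-\gamma}.$$

The interaction is repeated in rounds $t=0,1,\dots$. In each round the teacher offers an admissible $\Delta_t$ and observes the agent's policy $\pi_t$. The teacher commits to its strategy and may announce the results of random draws. The agent sends no messages. After every history it maximizes its expected future payoffs, discounted by a factor $\beta\in[0,1)$ per round. The teacher does not know $\beta$. A myopic agent has $\beta=0$.

*Definition 1.* Round $t$ is *sincere* if $\pi_t=\pi_T$ and $\pi_T$ is a best response to $\Delta_t$. A teacher *teaches by round $N$* if, with probability one, all rounds $t\ge N$ are sincere.

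Fix a pay level $D\in(0,D_{max}]$, and let $K$ be the polytope of admissible incentives with pay $D$. Under all of these, compliance earns the same payoff $u_T=R\cdot\mu_T+D$.

*Definition 2.* The reward $R$ is *teachable* with slack $\epsilon>0$ if there is a $\Delta^*\in K$ such that, for the reward $R+\Delta^*$, we have $Q^{\pi_T}(s,\pi_T(s))-Q^{\pi_T}(s,a)\ge\epsilon$ for all $s$ and all $a\ne\pi_T(s)$. The agent's *rent* is $u_T-u^*(0)$.

*Remark.* This is the condition of [15] with the pay fixed. Adding a constant to an incentive preserves its slack. Hence $D=D_{max}$ covers every agent that is teachable in their sense, provided the cap $\Delta_{max}$ is implied by the budget or may be raised by $(1-\gamma)D_{max}$.

Some such condition is necessary. Suppose sincere rounds pay at most $D$ for one reward and at least $D'>D$ for another, and both are taught by round $N$. The first agent can imitate the second, so $\beta^N(D'-D)\le(1-\beta^N)G$. This forces $N\to\infty$ as $\beta\to1$.

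Let $p$ be the smallest positive entry of $\mu_T$, and put $\epsilon_0=(1-\gamma)p\epsilon$. For $x\in K$, the gain from deviating to $\pi$ is the affine function

$$g_\pi(x)=u(x,\pi)-u_T=(R+x)\cdot(\mu_\pi-\mu_T).$$

**LEMMA 1.** *Let $R$ be teachable.*

*(a) For every $\pi\ne\pi_T$, we have $g_\pi(\Delta^*)\le-\epsilon_0$.*

*(b) The rent is at least $\min\{D,\epsilon_0\}$. If $\mu_\pi\ge\kappa\mu_T$ for all $\pi$, it is also at least $\kappa D$.*

*Proof.* (a) Let $E$ be the set of states where $\pi$ and $\pi_T$ differ. With $Q$ computed for $R+\Delta^*$, telescoping the Bellman equation gives

$$-g_\pi(\Delta^*)=\sum_s\mu_\pi(s)\big[Q^{\pi_T}(s,\pi_T(s))-Q^{\pi_T}(s,\pi(s))\big]\ge\epsilon\,\mu_\pi(E).$$

The hitting time $\tau$ of $E$ has the same law under both policies. Hence $\mu_\pi(E)\ge\mathbb E[\gamma^\tau]\ge(1-\gamma)\mu_T(E)\ge(1-\gamma)p$.

(b) If $\pi$ is a best response to the zero incentive, the rent equals $\Delta^*\cdot\mu_\pi-g_\pi(\Delta^*)$. This is $D$ if $\pi=\pi_T$ and at least $\epsilon_0$ otherwise. In both cases it is at least $\kappa D$. ∎

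We may assume that some policy differs from $\pi_T$, so that $\epsilon_0\le G$. From now on $\rho\in(0,G]$ is a lower bound on the rent that is known to the teacher. Lemma 1 always supplies one.

### 2.1 Example: feigned compliance

Take a start state and five absorbing states $1,\dots,5$, each with a single action. Let $\gamma=1/2$, $D=D_{max}=1$, and $R_{max}=\Delta_{max}=2$. Fix $0<\epsilon\le\rho\le1/4$. An agent of type $\theta\in[1/4,3/4]$ has

$$R(3)=2(1-\theta-\epsilon),\qquad R(4)=2(\theta-\epsilon),\qquad R(5)=1-\rho,$$

and zero reward elsewhere. Let $\Delta^x\in K$ pay $2x$ in state 1, $2(1-x)$ in state 2, and nothing elsewhere. The start state has four actions:

| Action | Next state (uniformly) | Payoff under $\Delta^x$ |
|---|---|---|
| target | 1 or 2 | $1$ |
| left | 1 or 3 | $1+x-\theta-\epsilon$ |
| right | 2 or 4 | $1+\theta-x-\epsilon$ |
| out | 5 | $1-\rho$ |

Every type is teachable with $\Delta^*=\Delta^\theta$ and has rent $\rho$.

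Let $\epsilon=2^{-10}$ and $\rho=1/4$, and consider the bisection version of the scheme in [15]. It starts at $x_0=1/2$, and after round $t$ moves $x$ by $2^{-t-3}$ in the direction the agent chose. Once the agent plays the target, the offer is frozen. Payments stop forever if the agent plays out, fails to comply by round 9, or deviates after the freeze. This teaches every myopic agent.

Now let $\theta=5/8$. Any play that freezes within $\epsilon$ of $\theta$ has $|x_t-\theta|\le2^{-t-2}+\epsilon$, so its total gain over payoff 1 per round is at most $1/2$. Playing left once, right eight times, and then the target gains more than $7/8-9\epsilon$. A sufficiently patient agent never lets payments stop. It therefore complies forever under an incentive for which the target is not a best response, and no round is sincere.

## 3. THE NEARLY MYOPIC CASE

Suppose first that each offer is answered by an $\eta$-best response. Observing $\pi_T$ then does not prove that it is a best response. We therefore collect a well-spread set of incentives at which $\pi_T$ was observed, and return their average. We use two classical facts.

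**THEOREM 1.** *Let $B$ be a compact convex set of dimension $d\ge1$ with centroid $c$.*

*(a)* (Grünbaum [8]) *Every closed halfspace containing $c$ contains at least a $1/e$ fraction of the volume of $B$.*

*(b)* (Minkowski; see [3]) *For every $y\in B$, the point $c-(y-c)/d$ is in $B$.*

Assume that $K$ is not a single point, since otherwise there is nothing to search for. For $x\in K$ write $\tilde x=(x/\Delta_{max},1)\in\mathbb R^{n+1}$. Put $\lambda=(\epsilon_0/(18nG))^2$.

**Algorithm 1** Elicitation from approximate best responses

1. Set $B=K$ and $\Lambda=\lambda I$, and let $X$ be an empty list.
2. Let $c$ be the centroid of $B$, and let $C=\{(nc+y)/(n+1):y\in B\}$.
3. If $\tilde x^\top\Lambda^{-1}\tilde x\le1$ for all $x\in C$, return the average $\widehat\Delta$ of $X$.
4. Otherwise offer an $x\in C$ with $\tilde x^\top\Lambda^{-1}\tilde x>1$, and observe $\pi$.
5. If $\pi=\pi_T$, append $x$ to $X$ and add $\tilde x\tilde x^\top$ to $\Lambda$. If not, intersect $B$ with $\{y:(y-x)\cdot(\mu_\pi-\mu_T)\le0\}$. Go to step 2.

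**THEOREM 2.** *There is a $J=O(n\log(2nG/\epsilon_0))$ such that the following holds with $\eta=\epsilon_0/(12nJ)$. If $R$ is teachable and all answers are $\eta$-best responses, then Algorithm 1 makes at most $J$ offers and returns a $\widehat\Delta\in K$ to which $\pi_T$ is the unique best response.*

*Proof.* We first count the cuts. Let $K'=\Delta^*+\frac{\epsilon_0}{2G}(K-\Delta^*)$. Each $g_\pi$ varies by at most $G$ on $K$, so Lemma 1 gives $g_\pi\le-\epsilon_0/2$ on $K'$ for all $\pi\ne\pi_T$. An answer $\pi\ne\pi_T$ at $x$ has $g_\pi(x)\ge-\eta>-\epsilon_0/2$. Thus $g_\pi$ is not constant on $K$, and the cut $\{y:g_\pi(y)\le g_\pi(x)\}$ keeps $K'$ in $B$.

The offer $x=(nc+y)/(n+1)$ is the centroid of $(nB+y)/(n+1)$, a subset of $B$ with at least a $1/e$ fraction of its volume. By Theorem 1(a), the cut removes at least an $e^{-2}$ fraction of $B$. There are therefore at most $e^2n\ln(2G/\epsilon_0)$ cuts.

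Each addition to $X$ multiplies $\det\Lambda$ by $1+\tilde x^\top\Lambda^{-1}\tilde x>2$. After $m$ additions the trace of $\Lambda$ is at most $(n+1)(\lambda+m)$. Hence $2^m\le(1+m/\lambda)^{n+1}$, which gives $m=O(n\log(n/\lambda))$. Let $J$ be an integer bound on the number of cuts plus additions. It does not depend on $\eta$.

At termination $X$ is nonempty, since $\lambda<1\le\|\tilde x\|$. Both $c$ and $x=(nc+\Delta^*)/(n+1)$ lie in $C$, and $\Delta^*=(n+1)x-nc$. So $\tilde\Delta^*$ has length at most $2n+1\le3n$ in the norm defined by $\Lambda^{-1}$.

Fix $\pi\ne\pi_T$ and let $\psi=\eta-g_\pi$. Then $\psi(x)=v\cdot\tilde x$ for a vector with $\|v\|_2\le\|v\|_1\le3G$. Also $\psi\ge0$ on $X$, because $\pi_T$ was an $\eta$-best response there. By Cauchy–Schwarz,

$$\epsilon_0\le\psi(\Delta^*)\le3n\sqrt{v^\top\Lambda v}\le3n\Big(3G\sqrt\lambda+\sum_{x\in X}\psi(x)\Big)\le\frac{\epsilon_0}{2}+3nJ\,\psi(\widehat\Delta).$$

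Thus $\psi(\widehat\Delta)\ge2\eta$, that is, $g_\pi(\widehat\Delta)\le-\eta<0$. ∎

## 4. THE STRATEGIC CASE

We now show that a strategic agent can be made to supply the answers that Algorithm 1 needs. The reduction applies to any procedure of the following form.

*Definition 3.* A *$J$-query procedure* is a deterministic rule that adaptively chooses $J$ admissible incentives, receives a policy in answer to each, and returns an element of $K$ whatever the answers are.

### 4.1 Cancelling a payoff

The teacher does not know the payoff from a round, but it can still offset a small part of it. Define $\phi(\Delta,\pi)=(\mu_\pi,\Delta\cdot\mu_\pi)$. The teacher knows this vector, and $u(\Delta,\pi)=(R,1)\cdot\phi(\Delta,\pi)$. Let $Z$ be the convex hull of these vectors over all admissible $\Delta$ and all $\pi$. Let $\bar z$ be its centroid, and put $\bar u=(R,1)\cdot\bar z$.

**LEMMA 2.** *For every admissible $\Delta$, policy $\pi$, and real $r$ with $|r|\le1/n$, there is a finite lottery $\mathcal L(\Delta,\pi,r)$ over pairs of an admissible incentive and a policy whose expected payoff, for every $R$, is*

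$$\bar u+r\,\big(u(\Delta,\pi)-\bar u\big).$$

*Proof.* The entries of $\mu_\pi$ have a fixed sum, so $Z$ has dimension at most $n$. By Theorem 1(b) and convexity, $\bar z+r(\phi(\Delta,\pi)-\bar z)$ lies in $Z$. Write this point as a convex combination of the vectors that generate $Z$. ∎

We will spread such offsets over time according to the following polynomial.

**LEMMA 3.** *Let $k\ge1$ be an integer and $\ell=4nk^2$. There is a polynomial $h(b)=1+\sum_{i=1}^{\ell}h_ib^i$ with all $|h_i|\le1/n$ such that, for $b\in(0,1]$,*

$$0\le h(b)\le\min\big\{1,\ (4nk\ln(1/b))^k\big\}.$$

*Proof.* Define

$$f(x)=\binom{2k}{k}^{-1}\sum_{j=-k}^{k}(-1)^j\binom{2k}{k+j}x^{j^2}.$$

Pair the terms $j$ and $-j$. The constant term is 1. The other terms alternate in sign, starting with a negative one, and decrease in size on $[0,1]$. Hence $f\le1$ there.

Let $Y$ be normal with mean zero and variance $2v$, so that $\mathbb E\cos(jY)=e^{-vj^2}$. The binomial theorem gives $\sum_j(-1)^j\binom{2k}{k+j}\cos(jy)=(2-2\cos y)^k$. Therefore

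$$f(e^{-v})=\binom{2k}{k}^{-1}\mathbb E\big[(2-2\cos Y)^k\big].$$

Since $0\le2-2\cos y\le y^2$ and $\mathbb E[Y^{2k}]=v^k(2k)!/k!$, we obtain $0\le f(e^{-v})\le k!\,v^k\le(kv)^k$.

Now let $a(b)=\frac1{2n}\sum_{i=2n+1}^{4n}b^i$ and $h(b)=f(a(b))$. This has degree $\ell$ and constant term 1. The bounds on its values follow from $b^{4n}\le a(b)\le1$.

To bound the coefficients, let $\xi_0=0,\xi_1,\dots$ be a random walk with steps uniform on $\{2n+1,\dots,4n\}$. The coefficient of $b^i$ in $a(b)^m$ is $\Pr[\xi_m=i]$. The coefficients of $f$ are at most 2 in absolute value, so

$$|h_i|\le2\sum_{m\ge1}\Pr[\xi_m=i]=\frac1n\,\mathbb E\,\#\{m\ge0:\ i-4n\le\xi_m\le i-2n-1\}\le\frac1n.$$

The last inequality holds because every step of the walk exceeds $2n$. ∎

Given $J$ and $\eta\in(0,G]$, set

$$\alpha=\frac{\eta}{4G},\qquad k=\lceil3J\ln(1/\alpha)\rceil,\qquad q_j(b)=\alpha^j+(1-\alpha^j)h(b).$$

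The number $q_j$ will be the weight that a patient agent attaches to its $j$-th answer. The next lemma says that each weight dominates the next, whatever the discount factor.

**LEMMA 4.** *For all $b\in(0,1]$, each $q_j(b)$ is positive, and $b^{\ell+1}q_{j+1}(b)\le2\alpha\,q_j(b)$ for $1\le j<J$.*

*Proof.* Since $0\le h\le1$, we have $q_j\ge\alpha^j$ and $q_{j+1}\le q_j$. This settles the case $b^\ell\le\alpha$. Otherwise $4nk^2\ln(1/b)<\ln(1/\alpha)$, and Lemma 3 gives

$$h(b)\le\big(\ln(1/\alpha)/k\big)^k\le3^{-k}\le\alpha^J.$$

Then $q_{j+1}(b)\le2\alpha^{j+1}\le2\alpha q_j(b)$. ∎

### 4.2 A teacher for every discount factor

Fix any $\Delta^\circ\in K$, and set

$$\delta=\frac{\rho}{4G},\qquad W=\Big\lceil\frac1\delta\ln\frac{G}{\delta\eta}\Big\rceil.$$

A *block* consists of $W$ rounds. Each query occupies an *epoch* of $\ell+1$ blocks.

**Algorithm 2** Running a $J$-query procedure against a strategic agent

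1. For $j=1,\dots,J$:
   - *Query block.* Offer the procedure's next query $\Delta^{(j)}$, and pass it the agent's policy $\pi^{(j)}$. Offer $\Delta^\circ$ for the remaining $W-1$ rounds.
   - *Offset blocks $i=1,\dots,\ell$.* Draw and announce a pair $(\Delta,\pi)$ from $\mathcal L(\Delta^{(j)},\pi^{(j)},(1-\alpha^j)h_i)$. Offer $\Delta$. For the remaining $W-1$ rounds, offer $\Delta^\circ$ if the agent played $\pi$, and $0$ if it did not.
2. *Final phase.* Offer the procedure's output $\widehat\Delta$. Whenever the agent answers it with a policy other than $\pi_T$, offer $0$ for $W-1$ rounds and then return to $\widehat\Delta$.

Play in the last $W-1$ rounds of a block, or during a suspension in the final phase, has no effect on later offers.

**THEOREM 3.** *Suppose the agent's rent is at least $\rho$. For every $\beta\in[0,1)$ and every optimal strategy against Algorithm 2, each answer $\pi^{(j)}$ is an $\eta$-best response to $\Delta^{(j)}$. The final phase begins at round*

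$$J(\ell+1)W=O\Big(nJ^3\,\frac G\rho\,\log^3\frac{4G^2}{\rho\eta}\Big).$$

*Proof.* The number of rounds follows from the definitions. Note that $\delta\le1/4$ and $(1-\delta)^W\le\delta\eta/G\le1/4$.

*Case 1: $\beta<1-\delta$.* An answer affects no other offer in its own block. It can therefore change the agent's continuation payoff by at most

$$\frac{\beta^WG}{1-\beta}\le\frac{(1-\delta)^WG}{\delta}\le\eta.$$

So an optimal answer is an $\eta$-best response. It does not matter whether this agent plays the announced policies.

*Case 2: $\beta\ge1-\delta$.* Here

$$\rho\sum_{t=1}^{W-1}\beta^t\ \ge\ \rho\,\frac{(1-\delta)-(1-\delta)^W}{\delta}\ \ge\ \frac{\rho}{2\delta}=2G.\tag{1}$$

Consider an offset block. Refusing the announced policy gains at most $G$ at once. It loses $u^*(\Delta^\circ)-u^*(0)\ge\rho$ in each of the next $W-1$ rounds, and has no later effect. By (1), the agent always plays the announced policy.

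In the final phase, a single deviation from $\pi_T$ also gains at most $G$, and loses at least $\rho$ in each of the next $W-1$ rounds. By (1) and the one-shot deviation principle, permanent compliance is optimal. The final phase is thus worth $u_T/(1-\beta)$, whichever $\widehat\Delta\in K$ is returned.

Put $b=\beta^W$ and $u_j=u(\Delta^{(j)},\pi^{(j)})$. The agent earns $u^*(\Delta^\circ)$ in every round of epoch $j$ that does not open a block. By Lemma 2, its expected payoff from the epoch, discounted to the start of the epoch, is

$$C_0+\Big(1+(1-\alpha^j)\sum_{i=1}^{\ell}h_ib^i\Big)(u_j-\bar u)=C_0+q_j(b)\,(u_j-\bar u),$$

where $C_0$ does not depend on the history or on the answer.

Replacing the $j$-th answer by a best response thus gains $q_j(b)\,(u^*(\Delta^{(j)})-u_j)$ in epoch $j$. It changes each later $u_m$ by at most $G$, and leaves the value of the final phase unchanged. Optimality and Lemma 4 give

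$$q_j(b)\big(u^*(\Delta^{(j)})-u_j\big)\le G\sum_{m=j+1}^{J}b^{(m-j)(\ell+1)}q_m(b)\le G\,q_j(b)\,\frac{2\alpha}{1-2\alpha}\le\eta\,q_j(b).$$

Dividing by $q_j(b)>0$ completes the proof. ∎

Combining the two algorithms gives our main result.

**THEOREM 4.** *Let $L=\ln(2nG^2/(\epsilon_0\rho))$. There is a single teacher that teaches by round*

$$N=O\Big(n^4\,\frac G\rho\,L^6\Big)$$

*for every teachable reward with rent at least $\rho$, every $\beta\in[0,1)$, and every optimal strategy of the agent. From round $N$ on the incentive is fixed, and $\pi_T$ is the unique best response to it.*

*Proof.* Take $J$ and $\eta$ from Theorem 2. Make Algorithm 1 a $J$-query procedure: if it stops early, add queries whose answers are ignored, and if it asks for more than $J$ queries, return $\Delta^\circ$. Run it through Algorithm 2.

By Theorem 3 all answers are $\eta$-best responses. By Theorem 2, $\pi_T$ is then the unique best response to $\widehat\Delta$. In the final phase no round can pay more than $u_T$, and every deviation pays strictly less. So the agent always complies, whatever its discount factor. The bound follows from $J=O(nL)$ and $\log(4G^2/(\rho\eta))=O(L)$. ∎

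*Remark.* If the start distribution is uniform, then $p\ge1/n$ and Lemma 1 applies with $\kappa=(1-\gamma)/n$. Every teachable agent is then taught by round $O\big(n^5L^6G/((1-\gamma)D)\big)$, with no assumption on its rent. Moreover, whenever $\pi_T$ visits every state, the conclusion means that it is the unique optimal policy of the modified MDP.

## 5. LOWER BOUNDS

Algorithm 2 slows down when the rent is small, and it relies on the threat of suspending payments. Neither feature can be removed. Call a teacher *threat-free* if all its offers lie in $K$, so that compliance always earns the full pay $D$.

**THEOREM 5.** *Consider the example of Section 2.1 with any $0<\epsilon\le\rho\le1/4$. Let $N\ge1$ and $\beta=1-1/(2N)$. Suppose every type $\theta$ has an optimal strategy under which a given teacher teaches by round $N$. Then*

$$N>\frac1{\sqrt{80\rho}},$$

*and if the teacher is threat-free, $N>1/(40\epsilon)$. This holds even if the teacher knows $\beta$ and the agent may send messages.*

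*Proof.* Fix such a strategy for each type. Let $U(\theta)$ be its value. Let $F(\theta)$ be the expected discounted number of times it plays right, minus the same quantity for left. Then $|F(\theta)|\le N$. If type $\theta'$ uses the strategy of type $\theta$, it earns

$$U(\theta)+(\theta'-\theta)F(\theta),$$

and receives at most 1 in each round from $N$ on.

We improve on this imitation. The incentive $\Delta$ offered in round $N$ makes the target a best response for $\theta$. Comparing the target with right and with left gives

$$\Delta(1)/2\ge\theta-\epsilon,\qquad\Delta(2)/2\ge1-\theta-\epsilon.$$

So one of left and right pays type $\theta'$ at least $1+|\theta'-\theta|-2\epsilon$. In each later round it can secure $1-\rho$ by playing out. Against a threat-free teacher it can secure 1 by playing the target. Its later loss, discounted to round $N$, is thus at most $\zeta$, where $\zeta=2N\rho$ in general and $\zeta=0$ in the threat-free case.

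Let $r=4\epsilon+2\zeta$ and suppose $|\theta'-\theta|=r$. Since $\beta^N\ge1/2$,

$$U(\theta')\ge U(\theta)+(\theta'-\theta)F(\theta)+r/4.$$

Adding the same inequality with the types exchanged gives $F(\theta+r)-F(\theta)\ge1/2$. Summing across $[1/4,3/4]$ gives $2N\ge\frac12\lfloor1/(2r)\rfloor$. Hence $1/(2r)<4N+1\le5N$, and $Nr>1/10$. In general $r\le8N\rho$, and in the threat-free case $r=4\epsilon$. ∎

Taking $\rho=\epsilon$ shows that no teacher can guarantee sincere compliance in polylogarithmic time on all instances. The agent responsible is only moderately patient, with a horizon of order $\epsilon^{-1/2}$. Taking $\rho=1/4$ instead, Theorems 4 and 5 show that threats reduce the time from $\Omega(1/\epsilon)$ to $O(\log^6(1/\epsilon))$.

## 6. TEACHING WITHOUT THREATS

Sincere teaching remains possible without threats. Start from any $\Delta_0\in K$, and update by

$$\Delta_{t+1}=\mathrm{proj}_K\big(\Delta_t-\nu(\mu_{\pi_t}-\mu_T)\big),\qquad\nu=\epsilon_0(1-\gamma)^2/2,\tag{2}$$

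where $\mathrm{proj}_K$ is Euclidean projection.

**THEOREM 6.** *For every teachable reward, every $\beta\in[0,1)$, and every optimal strategy against (2), all but at most $2nG^2/\epsilon_0^2$ rounds are sincere. If the agent breaks ties in favor of $\pi_T$, the exceptional rounds come first.*

*Proof.* Write $g_t=g_{\pi_t}(\Delta_t)$. Let $\Gamma(\Delta)$ be the largest discounted sum of gains attainable from the offer $\Delta$. Permanent compliance shows that $\Gamma\ge0$, and hence $\Gamma(\Delta)\ge\max_\pi g_\pi(\Delta)$. Along optimal play,

$$\Gamma(\Delta_t)=g_t+\beta\,\Gamma(\Delta_{t+1}).\tag{3}$$

If $\pi_t=\pi_T$, then $g_t=0$ and the offer does not move, so (3) gives $\Gamma(\Delta_t)=0$. Every compliant round is therefore sincere. An agent that breaks ties in favor of $\pi_T$ complies forever once it has complied.

It remains to count deviations. Let $\Phi(\Delta)=\|\Delta-\Delta^*\|^2/(2\nu)$ and $d_t=\mu_{\pi_t}-\mu_T$, so that $\|d_t\|^2\le2/(1-\gamma)^2$. Projection does not increase the distance to $\Delta^*$. By Lemma 1, any deviation, optimal or not, satisfies

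$$\Phi(\Delta_t)-\Phi(\Delta_{t+1})\ge(\Delta_t-\Delta^*)\cdot d_t-\frac\nu2\|d_t\|^2\ge g_t+\frac{\epsilon_0}2.\tag{4}$$

Thus $g_t\le\Phi(\Delta_t)-\beta\Phi(\Delta_{t+1})$ in every round of every play, and telescoping gives $\Gamma\le\Phi$.

Along optimal play, (3) gives $\Gamma(\Delta_t)-\Gamma(\Delta_{t+1})\le g_t$. With (4), this shows that the nonnegative quantity $\Phi-\Gamma$ falls by at least $\epsilon_0/2$ at each deviation. It is unchanged in other rounds, and is initially at most $n\Delta_{max}^2/(2\nu)$. The number of deviations is at most $n\Delta_{max}^2/(\nu\epsilon_0)\le2nG^2/\epsilon_0^2$. ∎

This teacher meets all three objections to trigger strategies raised in [15]. Compliance is myopically optimal. The proof applies afresh after any history, so an error by the agent costs only finitely many rounds. For the same reason, a teacher who maximizes the long-run frequency of compliance never gains by abandoning the rule.

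## 7. CONCLUSIONS

An agent that performs a target policy need not prefer it. We have shown that a teacher can nevertheless find an incentive under which it does, in a number of rounds that is independent of its patience and, for fixed rent, polylogarithmic in the inverse slack.

Two gaps remain. The optimal dependence on the rent lies between $\rho^{-1/2}$ and $\rho^{-1}$, up to logarithms, and the threat-free rate lies between $\epsilon^{-1}$ and $\epsilon^{-2}$. We have counted rounds and not computation, and have not optimized the exponents in Theorem 4. Algorithm 2 also relies on exact optimization, since a very patient agent has exponentially little at stake in its last answers. It would be useful to know what is possible against an agent that ignores small stakes.
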